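\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand{\jc}[1]{{}^{\vee}{#1}}
\newcommand{\dn}[1]{{\downarrow}#1}
\newcommand{\up}[1]{{\uparrow}#1}

\begin{document}

\begin{frontmatter}

\title{A direct proof of the efficient M\"obius inversion formula and its
implications for focal points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Dempster-Shafer Theory (DST), the main representations of belief are related
by zeta and M\"obius transforms over a domain of exponential size. Chaveroche,
Davoine and Cherfaoui showed that a M\"obius transform on a finite partially
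ordered set can be computed from any upper subsemilattice containing its
support. This note derives their formula from the recursion defining its
coefficients, by one exchange of sums and with no auxiliary result. The argument
uses no joins. It applies to functions with values in an abelian group, and to
every superset of the support that has finitely many elements below each point.
In the original setting, one more regrouping identifies the coefficients with
sums of values of the M\"obius function. For finite sets and under the original
semilattice hypotheses, we also give short proofs of the two other theorems of
the same authors.
\end{abstract}

\end{frontmatter}

\section{\textbf{Introduction}}\label{sec:intro}

Dempster-Shafer Theory (DST) \cite{shafer} describes evidence by a \textit{mass
function} on the subsets of a finite set $\Omega$. Fusing or decomposing
evidence calls for other representations, which are obtained by zeta and
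M\"obius transforms. The Fast M\"obius Transform \cite{kennes} computes them in
time $O(|\Omega|\,2^{|\Omega|})$, however few subsets carry a mass.

Chaveroche, Davoine and Cherfaoui \cite{cdc} showed how to take advantage of a
small support. Their main result, the \textit{Efficient M\"obius inversion
formula} \cite[Theorem~1]{cdc}, recovers a function $f$ on a finite partially
ordered set $P$ from the values of its zeta transform on any upper
subsemilattice $Q$ containing the support of $f$. The elements of the least such
$Q$ are the \textit{focal points}. Earlier work offers two kinds of approach to
this formula.

The \textit{aggregation-based} approach is the one of \cite{cdc}. It starts from
M\"obius inversion in $P$, partitions $P$ into levels and sums the M\"obius
function over each level. It then shows that these sums obey a recursion,
provided that the levels have minima.

The \textit{restriction-based} approach starts from M\"obius inversion in $Q$
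and transfers the result to $P$. The closest statement we know is due to G\"ulen
and McCleary \cite[Proposition~3.5]{gm}, who obtain this transfer from a short
proof of Rota's Galois connection theorem \cite{rota}. Clause, Kim and M\'emoli
\cite{ckm,ckm26} also invert on suitable subposets, in their study of rank
invariants. Moreover, \cite[Section~3.7]{cdc} already observes that $f$ can be
computed by successive subtractions on any superset of its support.

Both approaches invoke an inversion theorem and then move it from one domain to
the other. The present note removes the second step. The textbook verification
of M\"obius inversion, an exchange of two sums (see \cite{rota}), proves the
efficient formula itself, at points inside and outside $Q$ alike. That
computation is classical. Our contribution is the observation that nothing has
to be added to it.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} proves
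the formula, treats the related results of \cite{cdc} and compares the proofs.
Section~\ref{sec:dst} specializes to DST, and Section~\ref{sec:conclusion}
concludes.

\section{\textbf{Background}}\label{sec:background}

Let $(P,\le)$ be a partially ordered set. As in \cite[Section~3]{cdc}, $P$ is
finite unless stated otherwise. We write $\dn{y}=\{x\in P: x\le y\}$,
$\up{x}=\{y\in P: x\le y\}$ and $\up{S}=\bigcup_{x\in S}\up{x}$. The set of
minimal elements of $S$ is $\min(S)$. We put $\delta(x,y)=1$ if $x=y$ and
$\delta(x,y)=0$ otherwise.

\subsection{\textbf{Zeta and M\"obius transforms}}

Let $A$ be an abelian group, written additively. The \textit{support} of
$f:P\to A$ is $\supp(f)=\{x\in P: f(x)\ne0\}$, and its \textit{zeta transform}
is
\begin{equation}\label{eq:zeta}
g(y)=\sum_{x\le y}f(x),\qquad y\in P.
\end{equation}
This system is unitriangular, so each $g$ comes from exactly one $f$, called its
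\textit{M\"obius transform}. The additive and multiplicative transforms of
\cite{cdc} are the cases $A=(\mathbb{R},+)$ and $A=(\mathbb{R}^*,\times)$. In
the second case, the support of a function $h$ is written $\supp(h-1)$.

The \textit{M\"obius function} $\mu_P$ is defined by
\begin{equation}\label{eq:mu}
\sum_{x\le z\le y}\mu_P(z,y)=\delta(x,y)\qquad\text{for all }x\le y.
\end{equation}

\subsection{\textbf{Order theory}}

The notions of this subsection are not used in the proof of
Theorem~\ref{thm:main}.

A set $Q\subseteq P$ is an \textit{upper subsemilattice} if each nonempty subset
of $Q$ has a supremum (join) in $P$ and this supremum lies in $Q$. The
\textit{join-closure} $\jc{S}$ consists of the existing suprema of nonempty
subsets of $S$. If some upper subsemilattice contains $S$, then all these
suprema exist and $\jc{S}$ is the least upper subsemilattice containing $S$. The
\textit{focal points} of $f$ are the elements of $\jc{\supp(f)}$.

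If $Q$ is an upper subsemilattice and $z\in\up{Q}$, then
\[
\pi(z)=\bigvee(Q\cap\dn{z})
\]
is the greatest element of $Q\cap\dn{z}$. If $Q=\jc{S}$, then $\up{Q}=\up{S}$
and $\pi(z)=\bigvee(S\cap\dn{z})$, because each element of $Q\cap\dn{z}$ is a
join of elements of $S\cap\dn{z}$.

\section{\textbf{The efficient M\"obius inversion formula and focal points}}
\label{sec:main}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:proof} solves
it. Section~\ref{sec:aggregate} recovers the second description of the
coefficients given in \cite{cdc}. Sections~\ref{sec:finding} and~\ref{sec:link}
are supplements on the two other theorems of that article.

\subsection{\textbf{Problem statement and idea}}\label{sec:problem}

\begin{definition}[\textit{Coefficients}]\label{def:eta}
Let $Q\subseteq P$. For $s\in Q$ and $y\in P$ with $s<y$, put
\[
\eta_Q(s,s)=1,\qquad
\eta_Q(s,y)=-\sum_{\substack{p\in Q\\ s<p\le y}}\eta_Q(p,y).
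\]
With all terms moved to the left, this definition reads
\begin{equation}\label{eq:eta}
\sum_{\substack{s\in Q\\ x\le s\le y}}\eta_Q(s,y)=\delta(x,y)
\qquad\text{for all }y\in P\text{ and }x\in Q\cap\dn{y}.
\end{equation}
\end{definition}

When $Q=\jc{S}$ is an upper subsemilattice, $\eta_Q$ is the function
$\eta_{S,\le,P}$ of \cite[Definition~4]{cdc}. The theorem to be proved says that
if such a $Q$ contains $\supp(f)$, then
\begin{equation}\label{eq:main}
f(y)=\sum_{\substack{s\in Q\\ s\le y}}\eta_Q(s,y)\,g(s)
\qquad\text{for all }y\in P.
\end{equation}

Suppose that $f$ is a unit mass at a point $x\in Q$. Then $g$ is the indicator
of $\up{x}$, and Eq.~\ref{eq:main} is exactly Eq.~\ref{eq:eta}. So the theorem
should be a linear combination of the equations that define its coefficients.

\subsection{\textbf{Proving the formula}}\label{sec:proof}

\begin{theorem}[\textit{Efficient M\"obius inversion formula}]\label{thm:main}
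Let $P$ be a partially ordered set, possibly infinite, and let $Q\subseteq P$ be
such that $Q\cap\dn{y}$ is finite for every $y\in P$. Let $A$ be an abelian
group, let $f:P\to A$ satisfy $\supp(f)\subseteq Q$, and let $g$ be its zeta
transform. Then Eq.~\ref{eq:main} holds.
\end{theorem}

\begin{proof}
Fix $y\in P$, and let $s$ and $x$ range over the finite set $Q\cap\dn{y}$. By
Eq.~\ref{eq:zeta} and Eq.~\ref{eq:eta},
\begin{align*}
\sum_{s}\eta_Q(s,y)\,g(s)
&=\sum_{s}\eta_Q(s,y)\sum_{x\le s}f(x)
 =\sum_{x}\Big(\sum_{s\ge x}\eta_Q(s,y)\Big)f(x)\\
&=\sum_{x}\delta(x,y)\,f(x)=f(y).
\end{align*}
The first and last equalities use that $f$ vanishes outside $Q$.
\end{proof}

Taking $P$ finite, $A=\mathbb{R}$ and $Q=\jc{S}$ gives \cite[Theorem~1]{cdc}.
The variants mentioned in that article are also special cases:
\begin{itemize}
\item The multiplicative formula is the case $A=\mathbb{R}^*$.
\item The finiteness hypothesis holds for all $Q$ when every $\dn{y}$ is finite,
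and for all $P$ when $Q$ is the join-closure of a finite set.
\item For a function $f(a,b)$ in the incidence algebra of a locally finite
partially ordered set, apply the theorem to $f(a,\cdot)$ on $\up{a}$.
\end{itemize}

\subsection{\textbf{The coefficients as aggregates}}\label{sec:aggregate}

In \cite{cdc}, the coefficients first appear as sums of values of $\mu_P$, and
the recursion is derived from this description. To keep the full content of
their theorem, we check that the two descriptions agree. The \textit{level
partition} of a set $S\subseteq P$ puts $z$ and $z'$ in the same part when
$S\cap\dn{z}=S\cap\dn{z'}$. The identity below is a form of Rota's theorem on
closure operators \cite{rota}, and the regrouping that proves it is standard.

\begin{proposition}[\textit{Aggregates}]\label{prop:aggregate}
Let $P$ be finite and let $Q=\jc{S}$ be an upper subsemilattice. The parts of
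the level partition contained in $\up{S}$ are the sets $X_s=\pi^{-1}(s)$ for
$s\in Q$. The minimum of $X_s$ is $s$, and for all $y\ge s$,
\[
\eta_Q(s,y)=\sum_{z\in X_s\cap\dn{y}}\mu_P(z,y).
\]
\end{proposition}

\begin{proof}
For $z\in\up{S}$ we have $\pi(z)=\bigvee(S\cap\dn{z})$ and
$S\cap\dn{z}=S\cap\dn{\pi(z)}$, so these parts are the fibres of $\pi$. The
minimum of $X_s$ is $s$ because $\pi(s)=s$ and $\pi(z)\le z$. If $x\in Q$, then
$x\le z$ if and only if $\pi(z)$ is defined and $x\le\pi(z)$. Grouping the terms
of Eq.~\ref{eq:mu} by $s=\pi(z)$ therefore gives, for $x\in Q\cap\dn{y}$,
\[
\sum_{\substack{s\in Q\\ x\le s\le y}}\ \sum_{z\in X_s\cap\dn{y}}\mu_P(z,y)
=\delta(x,y).
\]
The inner sums thus satisfy Eq.~\ref{eq:eta}, which defines $\eta_Q$.
\end{proof}

\subsection{\textbf{Finding focal points from the zeta transform}}
\label{sec:finding}

Joins become useful when $g$ is known and $\supp(f)$ is not, because they let us
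test the inclusion $\supp(f)\subseteq Q$ on $g$. The ``only if'' part of the
next lemma is \cite[Property~1]{cdc}. The ``if'' part is essentially contained
in \cite[Proposition~3.5]{gm}. We prove both directly.

\begin{lemma}[\textit{Support criterion}]\label{lem:support}
Let $P$ be finite, let $Q$ be an upper subsemilattice, and let $g$ be the zeta
transform of $f:P\to A$. Then $\supp(f)\subseteq Q$ if and only if
$g=g\circ\pi$ on $\up{Q}$ and $g=0$ outside $\up{Q}$.
\end{lemma}

\begin{proof}
See \ref{app:support}.
\end{proof}

An \textit{image partition} for $g$ is a partition $\mathcal{G}$ of $P$ into
convex sets on each of which $g$ is constant. Here $X$ is \textit{convex} if
$u\le v\le z$ and $u,z\in X$ imply $v\in X$. The following result is
\cite[Theorem~2]{cdc}, where it is proved by combining an upward and a downward
recursion. Lemma~\ref{lem:support} replaces both.

\begin{theorem}[\textit{Focal points from an image partition}]\label{thm:finding}
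Let $P$ be finite and let $\mathcal{G}$ be an image partition for the zeta
transform $g$ of $f$. Put $G=\bigcup_{X\in\mathcal{G}}\min(X)$, and suppose that
$\jc{G}$ is an upper subsemilattice. With $M=\{a\in\min(P): g(a)=0\}$ and
$Y=\{x\vee a: x\in G\setminus M,\ a\in M\}$, we have
\[
\jc{\supp(f)}\subseteq\jc{\big(Y\cup(G\setminus M)\big)}\subseteq\jc{G}.
\]
\end{theorem}

\begin{proof}
See \ref{app:finding}.
\end{proof}

\subsection{\textbf{Additive and multiplicative transforms of one function}}
\label{sec:link}

Let $P$ be finite, and let $f:P\to\mathbb{R}$ and $h:P\to\mathbb{R}^*$ satisfy
\begin{equation}\label{eq:link}
g(y)=\sum_{x\le y}f(x)=\prod_{x\le y}h(x)\qquad\text{for all }y\in P.
\end{equation}
The condition $g=g\circ\pi$ does not mention the group law, so it tests $f$ and
$h$ at the same time. This yields \cite[Corollary~1 and Theorem~3]{cdc}.

\begin{corollary}[\textit{Common focal points}]\label{cor:link}
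In this setting, an upper subsemilattice contains $\supp(f)$ if and only if it
contains $B=\supp(h-1)\cup\min(P)$. In particular, if $\jc{\supp(f)}$ or
$\jc{B}$ is an upper subsemilattice, then $\jc{\supp(f)}=\jc{B}$.
\end{corollary}

\begin{proof}
See \ref{app:link}.
\end{proof}

\begin{theorem}[\textit{Changing one value of $h$}]\label{thm:update}
In the same setting, let $h':P\to\mathbb{R}^*$ agree with $h$ except at $x$, and
let $f'$ and $g'$ correspond to $h'$ by Eq.~\ref{eq:link}. Put $c=h'(x)/h(x)$,
and let $u$ be the M\"obius transform of $g$ in $(\up{x},\le)$, extended to $P$
by $0$. Then $g'=cg$ on $\up{x}$, $g'=g$ elsewhere, and
\[
f'=f+(c-1)\,u.
\]
Moreover, $f'$ vanishes outside any upper subsemilattice containing
$\supp(f)\cup\{x\}$.
\end{theorem}

\begin{proof}
See \ref{app:update}.
\end{proof}

\subsection{\textbf{Discussions}}\label{sec:discussions}

The proof of Theorem~\ref{thm:main} uses only the definitions of $g$ and
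$\eta_Q$. The other routes to Eq.~\ref{eq:main} that we know need the following.
\begin{itemize}
\item The proof in \cite{cdc} needs M\"obius inversion in $P$, the level
partition and the existence of minima in its parts. It also needs two lemmas,
one to regroup the inversion formula and one to establish the recursion. The
second splits each aggregate into three sums and removes a remainder.
\item The route through \cite{gm} needs a Galois connection between $Q$ and $P$
(after adjoining a bottom element if $\up{Q}\ne P$), the identity
$g=g\circ\pi$, Rota's theorem and M\"obius inversion in $Q$. One must then
check that $\eta_Q(\cdot,y)$ is $\mu_Q(\cdot,y)$ for $y\in Q$ and zero for
$y\notin Q$.
\item The shortest restriction-based argument drops the Galois connection. It
applies M\"obius inversion in $Q$ when $y\in Q$, and shows by induction that
$\eta_Q(\cdot,y)$ vanishes when $y\notin Q$.
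\end{itemize}
The gain over the third route is naturally the smallest: the case distinction,
the induction and the appeal to the classical theorem disappear. No work has
been moved elsewhere. The classical theorem is the case $Q=P$ of
Theorem~\ref{thm:main}, and our whole proof is as long as the usual proof of
that case.

The hypothesis $\supp(f)\subseteq Q$ cannot be weakened. For $y\notin Q$, zero
solves Eq.~\ref{eq:eta}, so $\eta_Q(\cdot,y)=0$ and Eq.~\ref{eq:main} forces
$f(y)=0$.

\section{\textbf{Implications for Dempster-Shafer Theory}}\label{sec:dst}

Let $\Omega$ be finite and take $P=(2^\Omega,\supseteq)$, where joins are
intersections. A mass function $m$ is nonnegative and sums to $1$. Its zeta
transform is the \textit{commonality function} $q$. For any family
$Q\supseteq\supp(m)$, Theorem~\ref{thm:main} gives
\[
m(y)=\sum_{\substack{s\in Q\\ s\supseteq y}}\eta_Q(s,y)\,q(s).
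\]
If $m(\Omega)>0$, then $q$ is positive, and the \textit{conjunctive weight
function} $w$ is the reciprocal of its multiplicative M\"obius transform. If $Q$
is also closed under intersection, then it contains $\supp(w-1)$ by
Corollary~\ref{cor:link}. Theorem~\ref{thm:main} in $\mathbb{R}^*$ then gives
\[
w(y)=\prod_{\substack{s\in Q\\ s\supseteq y}}q(s)^{-\eta_Q(s,y)}.
\]
Closure under intersection is thus used only to locate the support of the
weights.

\begin{example}
We use the running example of \cite{cdc}, writing $ab$ for $\{a,b\}$ and so on.
Let $\Omega=abc$, and let $\Omega$, $ab$, $bc$, $a$ have masses $0.1$, $0.1$,
$0.2$, $0.6$. The closure $Q$ of the support under intersection has six
elements, and Definition~\ref{def:eta} gives
\[
\begin{array}{c|cccccc}
s & \Omega & ab & bc & a & b & \emptyset\\ \hline
q(s) & 0.1 & 0.2 & 0.3 & 0.8 & 0.4 & 1\\
\eta_Q(s,\emptyset) & 0 & 1 & 0 & -1 & -1 & 1
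\end{array}
\]
Hence $m(\emptyset)=0.2-0.8-0.4+1=0$ and
$w(\emptyset)=(0.8\times0.4)/(0.2\times1)=1.6$, in agreement with \cite{cdc}.
\end{example}

\section{\textbf{Conclusions and Perspectives}}\label{sec:conclusion}

The efficient M\"obius inversion formula is a linear combination of the
equations defining its coefficients. On a finite partially ordered set, it holds
for every superset of the support. The semilattice hypothesis serves to read the
coefficients as aggregates and to locate an unknown support from the zeta
transform.

We have not improved any complexity bound. Since $Q$ may be chosen freely among
the supersets of the support, it would be useful to know which choice makes the
transforms cheapest to evaluate.

\appendix
\section{Proofs of the supplementary results}

\subsection{\textbf{Lemma~\ref{lem:support}}}\label{app:support}

\begin{proof}
Put $D_z=\dn{z}\setminus\dn{\pi(z)}$ if $z\in\up{Q}$, and $D_z=\dn{z}$
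otherwise. By Eq.~\ref{eq:zeta}, the condition on $g$ says that
$\sum_{x\in D_z}f(x)=0$ for every $z\in P$. The set $D_z$ is disjoint from $Q$,
and it contains $z$ when $z\notin Q$. If $\supp(f)\subseteq Q$, all these sums
therefore vanish. Otherwise, take $z$ minimal in $\supp(f)\setminus Q$. The sum
over $D_z$ is then $f(z)\ne0$.
\end{proof}

\subsection{\textbf{Theorem~\ref{thm:finding}}}\label{app:finding}

\begin{proof}
Let $Q=\jc{G}$. Any $z\in P$ lies in a part $X\in\mathcal{G}$ and above some
$v\in\min(X)\subseteq Q$. Then $v\le\pi(z)\le z$, so $\pi(z)\in X$ and
$g(z)=g(\pi(z))$. By Lemma~\ref{lem:support}, $\supp(f)\subseteq Q$. Also
$Y\subseteq Q$, because $M\subseteq\min(P)\subseteq G$.

Let $y\in\supp(f)$, so that $y=\pi(y)=\bigvee(G\cap\dn{y})$. Choose $x$ minimal
in $\supp(f)\cap\dn{y}$. Then $g(x)=f(x)\ne0$, while $g$ vanishes strictly below
$x$. Hence $x$ is minimal in its part, and $x\in G\setminus M$. In the join
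$\bigvee(G\cap\dn{y})$, replace each term $a\in M$ by $x\vee a$. The join is
unchanged, since $a\le x\vee a\le y$. Thus
\[
\supp(f)\subseteq\jc{\big(Y\cup(G\setminus M)\big)}\subseteq Q.
\]
The middle set is an upper subsemilattice, so it also contains $\jc{\supp(f)}$.
\end{proof}

\subsection{\textbf{Corollary~\ref{cor:link}}}\label{app:link}

\begin{proof}
On $\min(P)$ we have $f=h\ne0$, so both $\supp(f)$ and $B$ contain $\min(P)$. It
is therefore enough to consider upper subsemilattices $Q\supseteq\min(P)$, for
which $\up{Q}=P$. Lemma~\ref{lem:support}, applied in $(\mathbb{R},+)$ and in
$(\mathbb{R}^*,\times)$, gives
\[
\supp(f)\subseteq Q\iff g=g\circ\pi\iff B\subseteq Q.
\]
If some upper subsemilattice contains these sets, then the least one is both
$\jc{\supp(f)}$ and $\jc{B}$.
\end{proof}

\subsection{\textbf{Theorem~\ref{thm:update}}}\label{app:update}

\begin{proof}
The factor $h(x)$ occurs in $g(y)$ exactly when $y\ge x$, which gives the
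formula for $g'$. The zeta transform of $u$ in $P$ equals $g$ on $\up{x}$ and
$0$ elsewhere. So $f+(c-1)u$ has zeta transform $g'$, and it equals $f'$.
Finally, let $Q$ be an upper subsemilattice containing $\supp(f)\cup\{x\}$. By
Corollary~\ref{cor:link},
$Q\supseteq B\cup\{x\}\supseteq\supp(h'-1)\cup\min(P)$. The same corollary,
applied to $f'$ and $h'$, gives $Q\supseteq\supp(f')$.
\end{proof}

\end{document}
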